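\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Advantage-Based Control Variates over Whole Trajectories:\\
A Sharp Covariance Bound and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Advantage-Based Control Variate (ABC) estimator uses a learned critic without biasing the policy gradient.
Its existing covariance guarantee covers the gradient at one time step, whereas training uses the sum over a trajectory.
We prove a sharp guarantee for this sum.
Suppose the critic's excess return-prediction loss is at most $\epsilon^2$ at each state-action pair.
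Then the noise caused by critic error has covariance at most $\kappa\epsilon^2F$, where $F$ is the Fisher information of the trajectory and $\kappa=\sec^2(\pi/\sqrt8)\approx5.072$.
This holds for every horizon and for stochastic environments, and $\kappa$ is the best possible constant.
Moreover, ABC is exactly minimax optimal: no unbiased estimator with the same information has a smaller worst-case excess standard deviation over exact-critic ABC, whatever the batch size.
\end{abstract}

\section{Introduction}

In reinforcement learning with verifiable rewards (RLVR), a policy gradient is a sum over thousands of tokens, and a critic is worth its cost only if it controls the variance of that sum.
\citet{pan2026abc} propose to train the critic by Direct Advantage Estimation (DAE) and to use it in ABC, an advantage-value form of the trajectory-wise control variates of \citet{pankov2018} and \citet{cheng2020}.
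Their main theorem says that, at a single time step, the covariance of ABC equals its covariance under the exact critic plus a positive semi-definite error term.
For deterministic environments, they bound this term by the largest possible return-prediction error.

As they remark, the theorem does not cover the sum over time.
One critic error enters the gradient at every earlier step, so the errors at different steps are correlated, and adding the single-step bounds loses a factor of the horizon.
Exact covariance formulas are available \citep{huang2020,zhao2026}, and exact values are known not to minimize the variance of a summed estimator in general \citep{zhao2026}.
These results do not determine how much a given critic loss can cost, or whether another estimator could make better use of the same critic.

We answer both questions, with the same constant.
\begin{enumerate}
\item We bound the error covariance of the summed estimator by $\kappa\epsilon^2F$, and show that $\kappa=\sec^2(\pi/\sqrt8)$ cannot be lowered (Theorem~\ref{thm:main}). The environment may be stochastic, and the critic need only be accurate in conditional mean square.
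\item We show that no unbiased estimator using the same rollouts and critic outputs has a better constant. Even when competitors need only handle deterministic environments, the constant of ABC is within $13\%$ of the best, in standard deviation (Theorem~\ref{thm:minimax}).
\item When the loss is small only on average, we prove a bound with one extra logarithm, whose leading term is also sharp (Proposition~\ref{prop:average}).
\end{enumerate}

\section{Background}

Our Markov decision processes (MDPs) have finitely many actions at each state and bounded rewards $r_t$.
Both rewards and transitions may be random.
Either the discount satisfies $\gamma<1$, or $\gamma\le1$ and the horizon is finite.
In the latter case, the state includes the time and all quantities vanish after termination.
We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions of $\pi=\pi_\theta$, and $J$ for its expected return.
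The scores $\psi_t=\nabla\log\pi_\theta(a_t|s_t)$ are assumed bounded.
The symbols $\E_t$ and $\Var_t$ condition on the history up to and including $s_t$.
Matrix inequalities are in the Loewner order.

\paragraph{Direct Advantage Estimation}
A \emph{critic} is a bounded pair $(\hat A,\hat V)$ with $\sum_a\pi(a|s)\hat A(s,a)=0$ for all $s$.
Put $\hat Q=\hat A+\hat V$.
DAE \citep{pan2022,pan2024} fits a critic by minimizing the mean square of the residual
\[
w_t=\sum_{j\ge t}\gamma^{j-t}\big(r_j-\hat A(s_j,a_j)\big)-\hat V(s_t).
\]
A superscript $\pi$ marks a quantity computed with the exact critic $(A^\pi,V^\pi)$.
We measure a critic by its \emph{excess DAE loss}
\[
\ell(s,a)=\E\big[w_t^2-(w_t^\pi)^2\mid s_t=s,\ a_t=a\big].
\]
In deterministic environments $w_t^\pi=0$, so $\ell$ is the conditional DAE loss itself.

\paragraph{The ABC Estimator}
For deterministic, absolutely summable weights $\alpha_t$, define
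\[
\hat g=\sum_t\alpha_t\Big(w_t\psi_t+\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t)\Big),
\qquad F=\sum_t\alpha_t^2\,\E[\psi_t\psi_t^\top].
\]
Let $\Sigma=\Cov(\hat g)$, $\Sigma^\pi=\Cov(\hat g^\pi)$ and $D=\hat g-\hat g^\pi$.
The choice $\alpha_t=\gamma^t$ estimates $\nabla J$.
By \emph{undiscounted} we mean $\gamma=\alpha_t=1$ with a finite horizon, as in RLVR.
In that case $F$ is the Fisher information of the trajectory.

The choice $\alpha=(1,0,0,\dots)$ is the one analyzed by \citet{pan2026abc}.
They show that $\Sigma=\Sigma^\pi+\E[DD^\top]$, and that $\E[DD^\top]\le\epsilon^2F$ if the environment is deterministic and $|w_0|<\epsilon$ on every trajectory.

\section{Whole-Trajectory Covariance of ABC}

We first bound the effect of critic error on ABC, then compare ABC with all other unbiased estimators, and finally turn to the average loss that DAE minimizes.

The intuition is as follows.
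An advantage error at time $t$ is multiplied by all the scores accumulated before $t$.
However, the DAE loss at an earlier state charges for all later advantage errors together, so these errors share one budget.
The worst case spends this budget where the accumulated score is large, and uses value errors to amplify the result.

\subsection{A Sharp Covariance Bound}

We start by regrouping the error according to the time at which it occurs. Let
\begin{gather*}
e_t=(Q^\pi-\hat Q)(s_t,a_t),\qquad d_t=e_t-\E_te_t=(A^\pi-\hat A)(s_t,a_t),\\
Z_{-1}=0,\qquad Z_t=\gamma Z_{t-1}+\alpha_t\psi_t,\qquad
m_t=\sum_aA^\pi(s_t,a)\nabla\pi_\theta(a|s_t).
\end{gather*}

\begin{lemma}\label{lem:decomp}
For every critic,
\begin{align}
\ell(s_t,a_t)&=e_t^2+\E\Big[\sum_{j>t}\gamma^{2(j-t)}d_j^2\Bigm|s_t,a_t\Big],\label{eq:loss}\\
D&=\sum_t\big(e_tZ_t-\E_t[e_tZ_t]\big),\label{eq:D}\\
\Sigma&=\Sigma^\pi+\E[DD^\top]+\Gamma+\Gamma^\top,\qquad
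\Gamma=\sum_{t\ge1}\alpha_t\E[m_tD^\top].\label{eq:cov}
\end{align}
If $\alpha_t=\gamma^t$, then $\E\hat g=\nabla J$.
\end{lemma}

This is a form of the variance calculation of \citet{huang2020}, which we rederive in Appendix~\ref{app:decomp}.
For a single step $\Gamma=0$, and \eqref{eq:cov} is the identity of \citet{pan2026abc}.
Our main result controls all the error terms for arbitrary weights.

\begin{theorem}[Sharp Whole-Trajectory Bound]\label{thm:main}
Let $\kappa=\sec^2(\pi/\sqrt8)$. If $\ell(s,a)\le\epsilon^2$ for all $(s,a)$, then
\begin{equation}\label{eq:main}
\E[DD^\top]\le\kappa\,\epsilon^2F.
\end{equation}
Hence, in every direction $v$,
\begin{equation}\label{eq:std}
\Big|\sqrt{v^\top\Sigma v}-\sqrt{v^\top\Sigma^\pi v}\Big|
\le\sqrt\kappa\,\epsilon\sqrt{v^\top Fv}.
\end{equation}
The constant cannot be lowered in \eqref{eq:main}, nor for either sign of the difference in \eqref{eq:std}.
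This is so even for undiscounted deterministic MDPs with two actions and one policy parameter.
\end{theorem}

Appendices~\ref{app:bellman}--\ref{app:sharp} contain the proof.
The hypothesis holds in particular when $|w_t|\le\epsilon$ from every state.
Under that stronger assumption, the single-step bound and the Cauchy--Schwarz inequality give only $T\epsilon^2F$ for horizon $T$.

The two sides of \eqref{eq:std} answer different questions.
One gives the largest price of using a learned critic.
The other gives the largest amount by which an $\epsilon$-accurate critic can \emph{beat} the exact one, and so measures precisely how far single-step optimality can fail for the sum.

\paragraph{Relationship to Carleson Embedding}
For $\gamma=1$, write $D=\sum_td_tZ_{t-1}+\sum_t\alpha_t(e_t\psi_t-\E_t[e_t\psi_t])$.
By \eqref{eq:loss}, the first sum falls under the martingale Carleson embedding theorem, whose sharp constant is $4$ \citep[see][]{nazarov1996,lai2014}.
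The second sum has constant $1$, so bounding them separately gives $(2+1)^2=9$.
But they draw on the same budget, and the sharp constant requires treating them together.
We use the Bellman function method of \citet{burkholder1984} and \citet{nazarov1996}.
The new ingredients are the function
\begin{equation}\label{eq:f}
f(x)=\sup_{0\le\chi<\pi/2}\frac{x+\cos(\sqrt2\,\chi)}{\cos^2\chi},\qquad x\ge0,
\end{equation}
and an inequality for it that holds for arbitrary action distributions (Lemma~\ref{lem:step}).

\subsection{Optimality among Unbiased Estimators}

Could a different estimator have a smaller constant?
It might, for example, shrink an unreliable critic, use group baselines, or fit further control variates on the batch.

An \emph{instance} consists of a finite undiscounted MDP, a policy with one parameter, and a critic. Its error is $\epsilon=\max_{s,a}\sqrt{\ell(s,a)}$.
An \emph{$N$-rollout estimator} is any function, possibly randomized, of the entire parametrized policy, of $N$ independent on-policy trajectories with their rewards, and of the outputs $\hat V(s)$ and $\hat A(s,\cdot)$ at the visited states.

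\begin{theorem}[Minimax Optimality]\label{thm:minimax}
Fix $N\ge1$ and $c\ge0$. Suppose that, on every instance, an $N$-rollout estimator $\tilde g$ satisfies
\begin{equation}\label{eq:guarantee}
\E\tilde g=\nabla J,\qquad\sqrt{N\Var(\tilde g)}\le\sqrt{\Sigma^\pi}+c\,\epsilon\sqrt F.
\end{equation}
Then $c\ge\sqrt\kappa\approx2.252$.
If \eqref{eq:guarantee} is required only on instances with deterministic rewards and transitions, then $c\ge2$.
\end{theorem}

We prove this in Appendix~\ref{app:minimax}.
By Theorem~\ref{thm:main}, the plain average of $N$ ABC estimates satisfies \eqref{eq:guarantee} with $c=\sqrt\kappa$, so it is exactly minimax.
The instances used for the first claim share one value of $\epsilon$, so knowing the critic's accuracy would not help.

\subsection{Learning the Critic}

In practice DAE minimizes an average loss, and a critic may remain inaccurate on rare states.
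The next bound depends on the largest loss only through a logarithm.

\begin{proposition}\label{prop:average}
Consider the undiscounted case with horizon $T$ and $|v^\top\psi_t|\le1$.
Suppose that $\ell\le\epsilon^2$, and that $\E\,\ell(s_t,a_t)\le\bar\ell$ for every $t$, where $0<\bar\ell\le\epsilon^2$. Then
\[
\E(v^\top D)^2\le T\bar\ell\,\Big(1+\sqrt{2+2\log(2\epsilon^2/\bar\ell)}\Big)^2.
\]
The leading term $2T\bar\ell\log(\epsilon^2/\bar\ell)$ is attained asymptotically as $T\to\infty$ and then $\bar\ell/\epsilon^2\to0$.
\end{proposition}

The argument is given in Appendix~\ref{app:average}.

\section{Related Work}

\paragraph{Trajectory-Level Control Variates}
The estimator is due to \citet{pankov2018} and \citet{cheng2020}, and its connection to DAE to \citet{pan2026abc}.
\citet{huang2020} generalize it by adding a vector-valued estimate of $\nabla Q^\pi$.
They compute the exact covariance, and show that it meets the Cram\'er--Rao bound on tree MDPs when both $Q^\pi$ and $\nabla Q^\pi$ are known.
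Our results concern a scalar, inexact critic, and give the sharp conversion from its loss to gradient variance.

\paragraph{Optimal Baselines}
\citet{greensmith2004} characterize optimal state baselines, and \citet{li2026} develop token-level baselines for language models.
\citet{zhao2026} show that an exact action-value baseline can be arbitrarily suboptimal when actions share parameters, and they derive an optimal correction.
Their correction takes expectations over unvisited continuations under a reward model.
Theorem~\ref{thm:minimax} shows that some additional information is necessary for a better worst-case guarantee.

\paragraph{Dependence on the Horizon}
For bounded outcome rewards, the variance of REINFORCE grows at most linearly in the horizon \citep[see, e.g.,][]{wei2026}.
Our error bound has the same growth through $F$, with the critic's accuracy in place of the size of the reward.

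\section{Discussion}

Correlations across time do not break the link between ABC and DAE.
Passing from one step to a whole trajectory changes the constant in the error bound from $1$ to exactly $\sec^2(\pi/\sqrt8)$, and no unbiased use of the same information improves the resulting guarantee.

\paragraph{Limitations}
Our results are worst-case statements about a fixed critic, and we report no experiments.
The term $\Sigma^\pi$ remains even for an exact critic.
Sharpness refers to the mean-square hypothesis, and the best constant under the stronger assumption $|w_t|\le\epsilon$ may be smaller.
For estimators designed only for deterministic environments, we locate the minimax constant in $[2,\sqrt\kappa]$ but do not determine it.

\begin{thebibliography}{99}
\bibitem[Burkholder(1984)]{burkholder1984}
D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12, 1984.
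\bibitem[Cheng et~al.(2020)]{cheng2020}
C.-A. Cheng, X.~Yan, and B.~Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. \emph{CoRL}, 2020. arXiv:1908.03263.
\bibitem[Crandall et~al.(1992)]{crandall1992}
M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the AMS}, 27, 1992.
\bibitem[Greensmith et~al.(2004)]{greensmith2004}
E.~Greensmith, P.~Bartlett, and J.~Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. \emph{JMLR}, 5, 2004.
\bibitem[Huang and Jiang(2020)]{huang2020}
J.~Huang and N.~Jiang. From importance sampling to doubly robust policy gradient. \emph{ICML}, 2020. arXiv:1910.09066.
\bibitem[Lai(2014)]{lai2014}
J.~Lai. The Bellman functions of the Carleson embedding theorem and the Doob's martingale inequality. arXiv:1411.5408, 2014.
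\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, J.~Xu, Z.~Li, et al. The optimal token baseline: Variance reduction for long-horizon LLM-RL. arXiv:2602.07078, 2026.
\bibitem[Nazarov and Treil(1996)]{nazarov1996}
F.~Nazarov and S.~Treil. The hunt for a Bellman function: Applications to estimates for singular integral operators and to other classical problems of harmonic analysis. \emph{Algebra i Analiz}, 8, 1996.
\bibitem[Pan et~al.(2022)]{pan2022}
H.-R. Pan, N.~G\"urtler, A.~Neitz, and B.~Sch\"olkopf. Direct advantage estimation. \emph{NeurIPS}, 2022.
\bibitem[Pan and Sch\"olkopf(2024)]{pan2024}
H.-R. Pan and B.~Sch\"olkopf. Skill or luck? Return decomposition via advantage functions. \emph{ICLR}, 2024.
\bibitem[Pan et~al.(2026)]{pan2026abc}
H.-R. Pan, F.~Draye, and B.~Sch\"olkopf. ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.
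\bibitem[Pankov(2018)]{pankov2018}
S.~Pankov. Reward-estimation variance elimination in sequential decision processes. arXiv:1811.06225, 2018.
\bibitem[Wei et~al.(2026)]{wei2026}
J.~Wei, G.~Pu, J.~Fan, Y.~Xue, and Y.~Li. To critic or not to critic. arXiv:2611.32013, 2026.
\bibitem[Zhao et~al.(2026)]{zhao2026}
Z.~Zhao, S.~Zhang, and K.~Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

All series below converge absolutely by our boundedness assumptions.
Following \citet{pan2024}, let $B_j=r_j+\gamma V^\pi(s_{j+1})-Q^\pi(s_j,a_j)$.
Telescoping and subtraction give
\[
w_t^\pi=\sum_{j\ge t}\gamma^{j-t}B_j,\qquad
w_t-w_t^\pi=e_t+\sum_{j>t}\gamma^{j-t}d_j.
\]
Reveal actions and transitions alternately.
The $d_j$ are martingale differences at the action steps, and the $B_j$ are martingale differences at the transition steps.
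Their orthogonality gives \eqref{eq:loss}.

Since $\E_t\psi_t=0$, we have $\sum_a(\hat A-A^\pi)(s_t,a)\nabla\pi_\theta(a|s_t)=-\E_t[e_t\psi_t]$.
Exchanging the order of summation,
\begin{equation}\label{eq:split}
D=\sum_t\alpha_t\big(e_t\psi_t-\E_t[e_t\psi_t]\big)+\sum_t\gamma\,d_tZ_{t-1},
\end{equation}
which is \eqref{eq:D}.
In the same way, $\hat g^\pi=\sum_t\alpha_tm_t+\sum_tB_tZ_t$.
The second sum has increments at the transition steps, so it has mean zero and is orthogonal to $D$.
Also $\E[m_0D^\top]=0$, because $\E[D|s_0]=0$.
This proves \eqref{eq:cov}.
Finally, $\E\hat g=\sum_t\alpha_t\E m_t$, which equals $\nabla J$ for $\alpha_t=\gamma^t$ by the policy gradient theorem. \qed

\subsection{The Bellman Function}\label{app:bellman}

Put $k=\sqrt2$. For $0\le\varphi<\pi/2$, write
\[
C=\cos k\varphi,\quad S=\frac{\sin k\varphi}{k},\quad P=\sec^2\varphi,\quad
R(\varphi)=S\cot\varphi-C,
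\]
with $R(0)=0$ by continuity.

\begin{lemma}\label{lem:f}
The function $R$ increases strictly from $0$ to $\bar x=-\cos(\pi/\sqrt2)<1$.
The function $f$ in \eqref{eq:f} is convex and nondecreasing, satisfies $f(0)=1$ and $f(x)\ge\kappa x$, and is finite exactly on $[0,\bar x)$.
At $x=R(\varphi)$,
\begin{equation}\label{eq:fvalues}
f(x)=P(x+C),\qquad f'(x)=P,\qquad 1+x\le f(x)\le P-x.
\end{equation}
For $\varphi>0$, $f$ is smooth at $x$, $f''(x)>0$, and
\begin{equation}\label{eq:ode}
f(x)-\frac{2f'(x)^2}{f''(x)}=\frac{x}{\sin^2\varphi}.
\end{equation}
At $x_*=R(\pi/\sqrt8)$ we have $f(x_*)=\kappa x_*$.
\end{lemma}

\begin{proof}
Differentiation gives $R'=C\cot\varphi+S(1-\cot^2\varphi)$ and $(R'\sin^2\varphi)'=S\sin2\varphi>0$.
Since $R'\sin^2\varphi\to0$ at $0$, we get $R'>0$ on $(0,\pi/2)$.

As a supremum of increasing affine functions, $f$ is convex and nondecreasing.
The choices $\chi=0$ and $\chi=\pi/\sqrt8$ give $f(x)\ge1+x$ and $f(x)\ge\kappa x$.
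The $\chi$-derivative of the quotient in \eqref{eq:f} is $2\sec^2\chi\tan\chi\,(x-R(\chi))$.
So for $x=R(\varphi)$ the maximum is at $\chi=\varphi$.
This gives the formulas for $f$, $f'$, $f(0)$ and $f(x_*)$, and shows that $f(x)\to\infty$ as $x\uparrow\bar x$.

For $\varphi>0$ we have $f=PS\cot\varphi$ and $f''=2P\tan\varphi/R'$. Therefore
\[
f-2f'^2/f''=P\cot\varphi\,(S-R')=P\cot^2\varphi\,R(\varphi),
\]
which is \eqref{eq:ode}.
Convexity of the tangent gives $\tan\varphi\ge\frac2k\tan\frac{k\varphi}2=\frac{2S}{1+C}$.
This says that $1-C\ge2x$, so $P-f=P(1-C-x)\ge x$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(x,e,y)$ be a finitely supported real random vector with $e^2\le x<\bar x$. Then
\begin{equation}\label{eq:step}
\Var(ey)\le\E[f(x)y^2]-f(\E x-\Var\,e)\,(\E y)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_0=\E e$ and $x_0=\E x-\Var\,e$, so that $e_0^2\le x_0<\bar x$.
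If $\E y=0$, the claim follows from $f(x)\ge e^2$.
Otherwise, scale so that $\E y=1$.
Write $x_0=R(\varphi)$ and $f_0=f(x_0)$.
By taking expectations, it suffices to show that
\[
H(y):=f(x)y^2-f_0(2y-1)-P\big(x-x_0-(e-e_0)^2\big)-(ey-e_0)^2\ge0
\]
for all real numbers with $e^2\le x<\bar x$ and $e_0^2\le x_0<\bar x$.

\medskip\noindent\emph{Case 1: $y\le1$.}
First let $0<y<1$, and put $p=\cos\varphi$ and $q=py$.
Apply Cauchy--Schwarz to $ey-e_0=y(e-e_0)+(y-1)e_0$, with weights $q^2$ and $1-q^2$:
\[
(ey-e_0)^2\le P(e-e_0)^2+Px_0\frac{(q-p)^2}{1-q^2}.
\]
Let $U(\xi)=\cos(k\arccos\xi)$, which is continuously differentiable on $[0,1]$.
For $0<\xi<1$,
\[
(1-\xi^2)U''(\xi)=\xi U'(\xi)-2U(\xi)=2R(\arccos\xi).
\]
By \eqref{eq:f}, $f(x)y^2\ge P(x+U(q))$.
Also $f_0=P(x_0+U(p))=PpU'(p)/2$. Substituting,
\[
\frac{H(y)}{P}\ge U(q)-U(p)-U'(p)(q-p)-x_0\frac{(q-p)^2}{1-q^2}.
\]
Since $R$ increases, $U''\ge2x_0/(1-q^2)$ on $(q,p)$.
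Taylor's formula now gives $H(y)\ge0$, and continuity covers $y=0$ and $y=1$.
For $y<0$,
\[
H(y)=(f(x)-e^2)y^2-2(f_0-ee_0)y+H(0)\ge0,
\]
because $f\ge1$ and $|e|,|e_0|<1$.

\medskip\noindent\emph{Case 2: $1<y\le P$.}
Write $y=1+\tan\varphi\tan\beta$ with $0<\beta\le\varphi$.
Apply Cauchy--Schwarz to $ey-e_0=(e-e_0)+(y-1)e$, with weights $\cos^2\varphi$ and $\sin^2\varphi$:
\[
(ey-e_0)^2\le P(e-e_0)^2+Px\tan^2\beta.
\]
Since $y\cos\varphi\cos\beta=\cos(\varphi-\beta)$, the choice $\chi=\varphi-\beta$ in \eqref{eq:f} gives
\[
f(x)y^2\ge P\sec^2\beta\,\big(x+\cos(k\varphi-k\beta)\big).
\]
On substitution the terms in $x$ cancel.
With $u(\beta)=\cos^2\beta-\cos k\beta$, what remains is
\[
\frac{H(y)\cos^2\beta}{P}\ge\cos(k\varphi-k\beta)-C\cos^2\beta-S\sin2\beta
=Su'(\beta)-Cu(\beta).
\]
Here $u(0)=u'(0)=0$, and $u''=2(\cos k\beta-\cos2\beta)\ge0$ on $[0,\pi/2]$.
Thus $0\le u(\beta)\le\varphi u'(\beta)$.
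Also $S\ge\max(0,\varphi C)$, since $0\le k\varphi\le\pi$.
Hence $H(y)\ge0$.

\medskip\noindent\emph{Case 3: $y>P$.}
We use two consequences of the previous cases.
Case 1 with $x_0=e_0=e=0$ and $y=1-x$ gives $f(x)\ge1/(1-x)\ge1+x+x^2$.
Cases 1 and 2 with $x=e=e_0=0$ and $y=f_0\in[1,P]$ give $f_0-f_0^2+Px_0\ge0$.

Now let $z=y-P>0$. Expanding,
\[
H(y)=f(x)y^2-Px-e^2(y^2-P)+2ee_0z+(P-1)e_0^2-f_0(2y-1)+Px_0.
\]
Use $e^2\le x$, $y^2\ge P\ge1$ and $2|ee_0|\le x+x_0$, and then $y-f_0\ge z+x_0$ from \eqref{eq:fvalues}:
\begin{align*}
H(y)&\ge(f(x)-x)y^2-(x+x_0)z-f_0(2y-1)+Px_0\\
&\ge x^2-(x+x_0)z+(y-f_0)^2+(f_0-f_0^2+Px_0)\\
&\ge x^2-(x+x_0)z+(z+x_0)^2\ \ge\ x^2-xz+z^2\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: The Bound}\label{app:upper}

If $\epsilon=0$, then $D=0$. Otherwise rescale so that $\epsilon=1$. Define
\[
h(\mu)=\kappa-\frac{f(x_*(1-\mu))}{x_*},\qquad0\le\mu\le1.
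\]
By Lemma~\ref{lem:f}, $h$ is concave and nonnegative, with $h(0)=0$.
Fix $v$, let $z_t=v^\top Z_t$, and let $\E_t^+$ condition on the history up to and including $a_t$. Put
\[
\mu_t=\E_t\sum_{j\ge t}\gamma^{2(j-t)}d_j^2,\qquad\mu_t^+=\gamma^2\,\E_t^+\mu_{t+1}.
\]
By \eqref{eq:loss}, $e_t^2+\mu_t^+\le1$, and so $\mu_t=\Var_t\,e_t+\E_t\mu_t^+\le1$.
Apply Lemma~\ref{lem:step}, conditionally on the history up to $s_t$, to the vector $(x_*(1-\mu_t^+),\sqrt{x_*}\,e_t,z_t)$.
Since $\E_tz_t=\gamma z_{t-1}$, division by $x_*$ gives
\[
\Var_t(e_tz_t)+\E_t[h(\mu_t^+)z_t^2]\le\gamma^2h(\mu_t)z_{t-1}^2+\kappa\Var_t(z_t).
\]
Concavity and $h(0)=0$ give $\gamma^2\E_t^+h(\mu_{t+1})\le h(\mu_t^+)$.
Hence $\Phi_t=\gamma^2\E[h(\mu_t)z_{t-1}^2]$ satisfies
\[
\E\Var_t(e_tz_t)+\Phi_{t+1}\le\Phi_t+\kappa\,\alpha_t^2\,\E(v^\top\psi_t)^2.
\]
Sum over $t$, using $\Phi_0=0$ and $\Phi_t\ge0$.
The terms of \eqref{eq:D} are orthogonal, so
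\[
\E(v^\top D)^2=\sum_t\E\Var_t(e_tz_t)\le\kappa\,v^\top Fv.
\]
This is \eqref{eq:main}, and \eqref{eq:std} follows from the triangle inequality in $L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Sharpness}\label{app:sharp}

A \emph{tree} consists of independent fair signs $a_0,\dots,a_{n-1}$ and real functions $e_t,Z_t$ of $(a_0,\dots,a_t)$.
We require that $Z$ is a martingale started at a constant $Z_{-1}$, and that
\[
e_t^2+\E\Big[\sum_{j>t}\Var_j\,e_j\Bigm|a_0,\dots,a_t\Big]\le1\qquad\text{for all }t.
\]
Here $\Var_j$ conditions on $a_0,\dots,a_{j-1}$.
The \emph{mass} of the tree is $\sum_t\E\Var_t\,e_t$, its \emph{gain} is $\Lambda=\sum_t\E\Var_t(e_tZ_t)$, and its \emph{cost} is $F_0=\E Z_{n-1}^2$.

\begin{lemma}\label{lem:trees}
The supremum $K$ of $\Lambda/F_0$, over trees started at $0$ with $F_0>0$, is at least $\kappa$.
\end{lemma}

\begin{proof}
We use the touching argument familiar from viscosity solutions \citep{crandall1992}.
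Suppose that $K<\kappa$, and choose $K'$ and $\rho<1$ with $K<K'<\rho\kappa$.
For $x\in[0,1]$, let $W(x)$ be the infimum of $K'F_0-\Lambda$ over trees started at $1$ with mass $1-x$.

\emph{Bounds on $W$.}
The one-step tree with $e_0=a_0\sqrt{1-x}$ and $Z_0=1$ gives $W\le K'$.
Given any tree started at $1$, prepend a step with $e=0$ and multiply $Z$ by the new sign.
Since the mass is at most $1$, this is a tree started at $0$, with the same gain and cost.
So $\Lambda\le KF_0$, and $F_0\ge1$ gives $W\ge K'-K>0$.

\emph{Concatenation.}
Let $(x,e,y)$ be a function of one fair sign, with $e^2\le x\le1$ and $\E y=1$.
Use $(e,y)$ as a first step.
Continue each branch with a nearly optimal tree for $W(x)$, with its martingale multiplied by $y$, padding with trivial steps to equalize depths.
The resulting mass is $\Var\,e+1-\E x$, so
\begin{equation}\label{eq:dp}
W(\E x-\Var\,e)\le\E[W(x)y^2]-\Var(ey).
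\end{equation}
Taking $e=0$ and $y=1$ shows that $W$ is midpoint convex.
Iterating gives $W(x+\delta)\le W(x)+2^{-j}K'$ whenever $x+2^j\delta\in[0,1]$.
Thus $W$ is upper semicontinuous on $[0,1]$.

\emph{Touching.}
For $\lambda>0$, let $f_\lambda(x)=\rho\lambda f(x/\lambda)$.
By \eqref{eq:f}, this is jointly lower semicontinuous in $(x,\lambda)$.
Moreover $f_\lambda\ge f_\lambda(0)=\rho\lambda$.
The set of pairs $(x,\lambda)$ with $x\in[0,1]$, $\rho\lambda\ge K'-K$ and $W(x)\ge f_\lambda(x)$ is therefore nonempty and compact.
Choose a pair $(x_0,\lambda)$ in it with the largest $\lambda$, and write $g=f_\lambda$.

We have $x_0<1$ because $g(1)\ge\rho\kappa>K'$, and $x_0/\lambda<\bar x$ because $g(x_0)$ is finite.
For $\lambda'>\lambda$, maximality gives $W<f_{\lambda'}$.
Letting $\lambda'\downarrow\lambda$, we obtain $W\le g$ near $x_0$, with equality at $x_0$.
Hence \eqref{eq:dp} holds with $g$ in place of $W$ whenever $\E x-\Var\,e=x_0$ and both values of $x$ are close to $x_0$.

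If $x_0=0$, take $(x,e,y)=(\delta^2,\pm\delta,1)$ and let $\delta\to0$.
This gives $g'(0)\ge1$, whereas $g'(0)=\rho<1$.

If $x_0>0$, fix real $b,c$ and $0<e_0<\sqrt{x_0}$, and take
\[
(x,e,y)=(x_0+\delta^2b^2\pm\delta c,\ \ e_0\pm\delta b,\ \ 1\pm\delta).
\]
This is allowed for small $\delta$.
Comparing terms of order $\delta^2$, with $g$ and its derivatives evaluated at $x_0$,
\[
g+2g'c+\tfrac12g''c^2+g'b^2\ge(e_0+b)^2.
\]
Write $x_0/\lambda=R(\varphi)$.
Choose $c=-2g'/g''$ and $b=\sqrt{x_0}\cot^2\varphi$, and let $e_0\uparrow\sqrt{x_0}$.
By \eqref{eq:fvalues} and \eqref{eq:ode}, the left side is $\rho x_0/\sin^4\varphi$.
The right side tends to $x_0/\sin^4\varphi$, which again contradicts $\rho<1$.
\end{proof}

\paragraph{From Trees to MDPs}
Take a tree started at $0$, and let the state be the history of actions.
Write $Z_t-Z_{t-1}=a_t\zeta(s_t)$.
At $\theta=0$, the policy $\pi_\theta(a|s)\propto\exp(\theta a\zeta(s))$ has these increments as its scores, so $F=F_0$.
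Set all rewards to zero and $\hat Q(s_t,a_t)=-e_t$.
Then $\ell\le1$, $\Sigma^\pi=0$ and $\Sigma=\E D^2=\Lambda$.
By Lemma~\ref{lem:trees}, the constant is sharp in \eqref{eq:main} and for the positive sign in \eqref{eq:std}.

\paragraph{A Terminal Step}
Let $z$ be any function of the history of an undiscounted episode, and let $\eta>0$.
Append a step with a fair action $a=\pm1$, score $\eta a$ and reward $za/\eta$, and make the critic exact at this step.
Earlier values, residuals and losses do not change.
The step adds $z$ to both $\hat g$ and $\hat g^\pi$, and adds $\eta^2$ to $F$.
In the preceding example, $z=-D$ gives $\Sigma=0$ and $\Sigma^\pi=\Lambda$.
Letting $\eta\to0$ proves sharpness for the negative sign in \eqref{eq:std}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Both parts use the following argument.
Draw the instance from a finitely supported prior $\Pi_u$, under which the policy is fixed and $\E_{\Pi_u}\nabla J=u\Lambda$.
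Let $Y$ be data that determine the estimator's inputs.
In our constructions, the law of $Y$ with the instance integrated out is polynomial in $u$, and has a fixed finite support for $u$ near $0$.
Let $I$ be its Fisher information at $u=0$.

By unbiasedness, the overall mean of $\tilde g$ is $u\Lambda$.
The Cram\'er--Rao inequality then bounds its overall variance at $u=0$ from below by $\Lambda^2/I$.
The law of total variance, \eqref{eq:guarantee} and Minkowski's inequality give
\begin{equation}\label{eq:cr}
\frac{N\Lambda^2}{I}\le
\Big(\sqrt{\E_{\Pi_0}\Sigma^\pi}+c\sqrt{F\,\E_{\Pi_0}\epsilon^2}\Big)^2
+N\Var_{\Pi_0}(\nabla J).
\end{equation}

\paragraph{General Instances}
The idea is to hide the sign of the critic error behind reward noise.
Fix a tree started at $0$ with gain $\Lambda>0$ and cost $F_0$, and use its policy from Appendix~\ref{app:sharp}.
Let $D_0$ be the sum \eqref{eq:D} for this tree.
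It is a function of the actions, with $\E D_0=0$ and $\E D_0^2=\Lambda$.
Put $\bar r_t=e_t-\E[e_{t+1}\mid a_0,\dots,a_t]$, with $e_n=0$, and let $L>\max|\bar r_t|$.

For a sign $\sigma$, pay $r_t=\pm L$ with probabilities $(1\pm\sigma\bar r_t/L)/2$.
The state records past actions and reward signs, and the critic is zero.
Then $Q^\pi(s_t,a_t)=\sigma e_t$, so $\ell\le1$.
Let $O$ be the complete record of actions and reward signs, and $p_\sigma$ its law.
The ABC estimate is a function $X(O)$ that does not depend on $\sigma$, and the exact-critic estimate is $X(O)-\sigma D_0$.

Given signs $\tau=(\tau(O))_O$, append the terminal step with $z=-X(O)+\tau(O)D_0$.
We call the result the \emph{block} $(\sigma,\tau)$. In it,
\[
\hat g=\tau(O)D_0,\qquad\hat g^\pi=(\tau(O)-\sigma)D_0.
\]
An instance consists of $M$ blocks, one of which is selected uniformly by the initial state.
Every such instance has $F=F_0+\eta^2$ and the same $\epsilon\le1$.

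Fix $\delta\in(0,1)$.
Under $\Pi_u$ the blocks are independent.
In each block $\sigma$ is fair, and given $\sigma$ the signs $\tau(O)$ are independent with means $(1-\delta)\sigma+uD_0(O)$.
Since $\nabla J=\E\hat g$ is an average over the blocks,
\[
\E_{\Pi_u}\nabla J=u\Lambda,\qquad
\Var_{\Pi_0}(\nabla J)\le\frac\Lambda M,\qquad
\E_{\Pi_0}\Sigma^\pi\le\E\big[(\tau(O)-\sigma)^2D_0^2\big]=2\delta\Lambda.
\]

Let $Y$ list the block index, $O$, $\tau(O)$ and the terminal action of each rollout.
The law of the indices does not depend on $u$.
Given the indices, the Fisher information is finite and depends only on which of them coincide.
They are distinct with probability tending to one as $M\to\infty$.
Hence $I\to NI_1$, where $I_1$ is the information in one pair $(O,\tau(O))$. This pair has law
\[
\Pr\nolimits_u\big(O,\ \tau(O)=\pm1\big)
=\frac14\sum_{\sigma}p_\sigma(O)\Big(1\pm\big((1-\delta)\sigma+uD_0(O)\big)\Big).
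\]
As $L\to\infty$, both $p_\sigma$ tend to the uniform law, so $I_1\to\E D_0^2=\Lambda$.
In \eqref{eq:cr}, let $M\to\infty$, then $L\to\infty$, and then $\delta,\eta\to0$.
We obtain $\Lambda\le c^2F_0$, and Lemma~\ref{lem:trees} gives $c^2\ge\kappa$.

\paragraph{Deterministic Instances}
We adapt the usual extremal sequence for Hardy's inequality.
Fix $q\in(0,1)$ and $n\ge1$.
The first action is a fair sign with $Z_0=a_0$.
At each time $t=1,\dots,n$, the policy continues with probability $q$ and otherwise ends the episode.
Choose the scores so that
\[
Z_t=Z_{t-1}/\sqrt q\quad\text{on continuing},\qquad
Z_t=Z_{t-1}/(1+\sqrt q)\quad\text{on ending}.
\]
These scores have conditional mean zero, so an exponentially tilted policy realizes them.
Summing over the time at which the episode ends gives
\[
F=1+\frac{n(1-q)}{(1+\sqrt q)^2}.
\]

Split the action of continuing into $M$ equally likely copies, which have the same score and lead to distinct states.
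Each pair of a state and a copy has a fixed reward $\pm\nu$, where $\nu^2=1-q$.
All other rewards, and the critic, are zero.
Under $\Pi_u$ the fixed rewards are independent, and the reward of a pair at time $t$ has mean $u\nu^2Z_t$.

The episode continues through time $t$ with probability $q^t$, and then $Z_t^2=q^{-t}$.
Since $\nabla J=\E\sum_tr_tZ_t$, we get $\Lambda=n\nu^2$.
Let $Y$ be the $N$ trajectories.
The law of their actions does not depend on $u$, and each distinct reward observed contributes information $\nu^2Z_t^2$.
So $I\le Nn\nu^2$.

Let $\xi$ be the maximum, over states, of the absolute value of the average of the $M$ fixed rewards at that state.
There are $O(M^n)$ states, so Hoeffding's inequality and a union bound give $\E_{\Pi_0}\xi^2\to0$ as $M\to\infty$.
Given any state, the mean of each current or later reward is at most $\xi$ in absolute value.
Expanding the square of the remaining return gives
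\[
\epsilon^2\le\frac{\nu^2}{1-q}+n^2\nu\xi=1+n^2\nu\xi.
\]
The copies share a score, so also $|m_t|=O(\xi)$, with a constant depending only on $n$ and $q$.
As $\hat g^\pi=\sum_tm_t$, both $\E_{\Pi_0}\Sigma^\pi$ and $\Var_{\Pi_0}(\nabla J)$ tend to zero.
Thus \eqref{eq:cr} yields $n(1-q)\le c^2F$.
Letting $n\to\infty$ gives $c\ge1+\sqrt q$, and letting $q\to1$ gives $c\ge2$. \qed

\subsection{Proof of Proposition~\ref{prop:average}}\label{app:average}

Let $z_t=v^\top Z_t$, and project \eqref{eq:split} onto $v$.
The first sum has second moment at most $\sum_t\E e_t^2\le T\bar\ell$.
The second has second moment
\[
\E\sum_td_t^2z_{t-1}^2=\int_0^\infty\E\sum_{t\ge1}d_t^2\,\mathbf 1\{z_{t-1}^2>u\}\,du.
\]
By \eqref{eq:loss} at time $0$, the integrand is at most $\bar\ell$.
By \eqref{eq:loss} at the first time $t$ with $z_t^2>u$, it is also at most $\epsilon^2\Pr(\max_tz_t^2>u)$.
The maximal Azuma--Hoeffding inequality bounds this by $2\epsilon^2e^{-u/(2T)}$.
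Integrating the smaller of the two bounds gives $2T\bar\ell\,(1+\log(2\epsilon^2/\bar\ell))$.
The claimed bound follows from the triangle inequality.

For sharpness, use fair signs with $\psi_t=a_t$ and $e_t=0$ for $t<T-1$.
Let $\psi_{T-1}=0$ and $e_{T-1}=\epsilon\,a_{T-1}\mathbf 1\{|Z_{T-2}|>b\sqrt T\}$.
The hypotheses hold with $\bar\ell=\epsilon^2\Pr(|Z_{T-2}|>b\sqrt T)$, and $\E D^2\ge b^2T\bar\ell$.
As $T\to\infty$, the ratio $\bar\ell/\epsilon^2$ tends to the two-sided Gaussian tail probability at $b$.
Letting $b\to\infty$ then gives $b^2=(2+o(1))\log(\epsilon^2/\bar\ell)$. \qed

\end{document}
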